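# Think Far, Decide Rarely: A Horizon-Free Number of Macro-Actions Suffices under Sensing Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for long-horizon Partially Observable Markov Decision Processes (POMDPs) plan over macro-actions, on the premise that a few open-loop motions can replace many feedback decisions. This paper proves that premise for all problems with deterministic motion, $k$ possible initial states and arbitrary noisy sensors. Every feedback policy can be imitated with $O((k/\epsilon)\log^5(k/\epsilon))$ open-loop motions, each of which an observation may cut short. From every initial state, the law of the entire trajectory is reproduced to within $\epsilon$ in total variation. The bound does not depend on the horizon or on the action and observation spaces, and it needs no smoothness. It is optimal up to the logarithmic factor. If motions cannot be interrupted, the worst-case number is still independent of the horizon, but becomes $\exp(\tilde\Theta(k))$ at small fixed accuracy. For continuous states with analytic sensors, and for hidden drift with bounded total sensing, the number is polylogarithmic in the horizon.

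## 1 Introduction

A robot that is unsure of its pose or surroundings must choose motions that both gather information and make progress. POMDPs describe this trade-off exactly, but their belief trees grow exponentially with the number of decisions, and a robotic task can take thousands of control steps.

The usual remedy is to branch only after a *macro-action*, a sequence of actions executed without feedback. Liang et al. (2026) generate macro-actions with a very fast motion planner and solve tasks of up to 3000 steps. Their convergence bound is exponential in the depth $D$ of the tree, so the approach rests on $D$ being much smaller than the horizon $H$. This raises a question that precedes the choice of any sampler or reference policy: **how many macro-actions does a near-optimal policy need?**

With $k$ initial states, deterministic motion and exact sensors, the question is easy, because a policy tree has at most $k$ leaves. With noisy sensors, the optimal policy may react to each of $H$ weak observations. Bounding the loss of each skipped reaction gives errors that add up over the horizon. The return may be a discontinuous function of the path, and the robot may have no time to stop and collect data.

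We show that the answer is nevertheless $\tilde\Theta(k/\epsilon)$ in the worst case over all horizons. The upper bound is constructive and does not look at the rewards. The robot keeps a small Gaussian vector, which we call a *catalyst*. From it, the robot synthesizes the observations that the feedback policy is about to receive, and so obtains the policy's next actions in advance. It executes them open loop and uses the real observations to restore the catalyst. The same construction extends to continuous states and hidden drift. We also show that the ability to interrupt a macro-action saves an exponential factor.

**Remark.** These results determine the depth that a macro-action tree needs. They do not bound the time to find the macro-actions, nor assert that a particular motion planner proposes them. Constants are not optimized.

## 2 Background and Related Work

### 2.1 POMDP Background

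A hidden *scenario* $\theta\in\Theta$ is drawn from an initial belief. At step $t=1,\dots,H$ the robot chooses an action $a_t$ and receives an observation
$$o_t\sim Z_\theta(\cdot\mid a_{1:t}),$$
drawn independently of the past given $\theta$ and $a_{1:t}$. The return is a function $R(\theta,a_{1:H})\in[0,1]$. Spaces are standard Borel, maps are measurable, and policies may be randomized and history-dependent.

Every POMDP with deterministic transitions has this form, with $\theta$ the initial state. The state may include the robot's pose, the map, object poses and the intentions of other agents. The return may encode discounting, collisions and deadlines. Motion noise can be included by making it part of $\theta$, as in Theorem 4.

We write $C,c$ for positive absolute constants, and $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Throughout, $k\ge2$ and $0<\epsilon\le1/2$.

### 2.2 Long-Horizon POMDPs

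Macro-actions have been built from sampled states (Kurniawati et al., 2011; Liang et al., 2026), refined incrementally (He et al., 2010) and learned (Lee et al., 2021). Motions that end on a sensed condition are the classical *guarded moves* of robotics (see Lozano-Pérez et al., 1984).

The closest guarantees are those of Flaspohler et al. (2020) and Kong and Indelman (2026). The former bound the regret of acting open loop wherever the value of information is small. The latter give computable conditions under which open-loop steps, or skipped replanning, preserve the optimal action. Both control the loss on a given instance, and revert to feedback when their condition fails. To our knowledge, no earlier result bounds the number of macro-actions independently of the horizon for general noisy sensors.

### 2.3 Batching and the Simulation of Experiments

Batched bandit algorithms attain near-optimal regret rates with few batches (Perchet et al., 2016). Hirano and Porter (2023) give Gaussian limits for experiments with a fixed number of batches. Krylov (1999) approximates the optimal control of diffusions with regular coefficients by piecewise constant policies. These results rely on a particular objective, an asymptotic regime, or smoothness.

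Our construction borrows several ideas.

- Serving a sequential algorithm from a stock of observations is the queue method for delayed feedback (Joulani et al., 2013). It keeps one queue per action, whereas here no sensing action need ever recur.
- Catalysts appear in the comparison of experiments (Farooq et al., 2024), and regenerating data from a sufficient statistic appears in sample amplification (Axelrod et al., 2024).
- We use unbiased Gaussian deconvolution (Stefanski, 1989), positive parts of signed kernels (Lou et al., 2024), and the conversion of bits to Gaussians (Ma and Wu, 2015).
- We count rounds with a determinant potential (Abbasi-Yadkori et al., 2011) and encode drift on a binary tree (Dwork et al., 2010).

The forms that we need are proved in the Appendix.

## 3 The Effective Horizon of a POMDP

A *macro-action policy* repeatedly selects a finite action sequence, using all past data and its private randomness, and executes it. A *guarded* policy may abandon the sequence after any observation. An *unguarded* policy must complete it. The *depth* is the largest number of sequences selected on any run.

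A policy *$\epsilon$-imitates* $\pi$ in scenario $\theta$ if the two laws of $a_{1:H}$ are within $\epsilon$ in total variation. If no scenario is named, this must hold in all of them. Imitation takes no additional steps, and it loses at most $\epsilon$ for every return and every initial belief simultaneously.

**Theorem 1** [Effective Horizon].

(a) *In every problem with $k$ scenarios, every policy is $\epsilon$-imitated by a guarded policy of depth at most*
$$C\,\frac{k}{\epsilon}\log^5\frac{k}{\epsilon}.$$

(b) *For every $k$ and every $\epsilon\le10^{-5}$, there is a problem with $k$ scenarios and additive rewards in which every $\epsilon$-optimal guarded policy has depth at least $ck/\epsilon$.*

The macro-actions of Liang et al. (2026) are unguarded. The horizon can be removed for these too, at a higher price.

**Theorem 2** [Unguarded Macro-Actions].

(a) *In every problem with $k$ scenarios, every policy is $\epsilon$-imitated by an unguarded policy of depth at most $(k/\epsilon)^{Ck}$.*

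(b) *For all large $k$, there is a problem with $k$ scenarios in which every $1/200$-optimal unguarded policy has depth at least $e^{ck}$.*

When there are many scenarios, $k$ can be replaced by the dimension of the sensor model.

**Theorem 3** [Structured Sensors]. *Let $\Gamma\ge1$.*

(a) *Suppose there are $k$ scenarios and each observation consists of a label and a reading. The label is an arbitrary function of $(\theta,a_{1:t})$. The reading has density proportional to $e^{\langle f(o),\psi_\theta\rangle}$, where $\psi_\theta\in\mathbb R^d$, $|\psi_\theta|\le1$ and $\mathbb E_\theta|f|^2\le\Gamma$. The map $f$ and the base measure depend only on $a_{1:t}$ and the label. Then every policy is $\epsilon$-imitated by a guarded policy of depth at most $C(d/\epsilon)\log^5(kdH\Gamma/\epsilon)$.*

(b) *Suppose $\Theta=[-1,1]^n$ and $o_t\sim\mathcal N(m_{a_{1:t}}(\theta),I_n)$. Suppose all the means $m_{a_{1:t}}$ are holomorphic and bounded by $\Gamma$ on a fixed complex neighborhood of $\Theta$. Then guarded depth $C'\epsilon^{-1}\log^{n+5}(H\Gamma/\epsilon)$ suffices, where $C'$ depends only on $n$ and the neighborhood.*

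Finally, let $\theta$ be an entire hidden path, such as accumulated odometry error or the motion of a pedestrian.

**Theorem 4** [Hidden Drift]. *Suppose $Z_\theta(do\mid a_{1:t})\propto e^{\langle f(o),\psi_t(\theta)\rangle}P(do)$, where $f$ and the probability law $P$ depend only on $a_{1:t}$. Put $\psi_0=0$. Given $U,V>0$, call $\theta$ typical if:*

1. *for every $m\ge0$, the squared increments of $\psi_t(\theta)$ over consecutive blocks of length $2^m$ sum to at most $U$;*
2. *along every action sequence, $\sum_t\mathbb E|f(o_t)-f(o_t')|^2\le V$, for independent $o_t\sim Z_\theta$ and $o'_t\sim P$.*

*Then every policy is $\epsilon$-imitated in all typical scenarios by a guarded policy of depth at most $CK\log^3K$, where $K=(1+UV\log^2(2H))/\epsilon^2$.*

Here $U$ measures total drift and $V$ total sensing. Section 5 shows that some such restriction is necessary once transitions are random.

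## 4 Algorithm

This section presents Catalytic Macro-Action Sampling (CMAS), which turns a feedback policy $\pi$ into a guarded policy. We begin with a special case, give the general procedure, and then state its guarantee.

### 4.1 A Gaussian Catalyst

Suppose the scenario is a number $\phi\in[-1,1]$, and each action yields a reading $\mathcal N(s\phi,s)$ with a small, action-dependent precision $s$. Suppose also that the robot holds a sample $w\sim\mathcal N(S\phi,S)$.

A Brownian bridge from $0$ to $w$ is then a Brownian motion with drift $\phi$ on $[0,S]$. Its increments can be fed to $\pi$ as readings until the precision $S$ runs out. This yields a macro-action with exactly the right law. Executing it returns real readings of the same total precision. Adding them to the unspent part of $w$ gives a new $\mathcal N(S\phi,S)$ sample, independent of everything $\pi$ has seen. To start, the robot takes $S=\epsilon^2$ and draws $w\sim\mathcal N(0,S)$. This costs $\epsilon$ in total variation, once.

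The general case presents three obstacles.

1. A Gaussian law has no non-Gaussian convolution factors, so other observations cannot be extracted exactly. We extract them with an exponentially small error, however many there are.
2. Some observations are too informative to extract. We pass these to $\pi$ unchanged and end the macro-action.
3. A catalyst of fixed size gives depth of order $\epsilon^{-2}$. We *mark* a small fraction of the steps and spend their real observations on enlarging it.

### 4.2 Forecasts

Besides $\pi$, CMAS takes three objects for each history $h=(a_{1:t},o_{1:t-1})$:

- a set $G_h$ of *quiet* observations, the others being *loud*;
- a probability law $P_h$ on $G_h$, the *forecast*;
- a statistic $g_h:G_h\to\mathbb R^d$.

None of them depends on the scenario. For the analysis, each scenario has a vector $\phi_\theta\in\mathbb R^d$. A history is *regular* for $\theta$ if
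$$Z_\theta(\cdot\mid a_{1:t})\big|_{G_h}=q_hP_h^\theta,\qquad P_h^\theta(do)\propto e^{\langle g_h(o),\phi_\theta\rangle}P_h(do),$$
where $q_h=Z_\theta(G_h\mid a_{1:t})$. For independent $o\sim P_h^\theta$ and $o'\sim P_h$, define
$$j_h=q_h\operatorname{Hel}^2(P_h^\theta,P_h),\qquad e_h=q_h\,\mathbb E|g_h(o)-g_h(o')|^2 .$$
A history with $q_h=0$ counts as regular, with $j_h=e_h=0$. We drop the subscript $h$ when the step is clear.

### 4.3 CMAS

The parameters are an integer $p\ge2$, a marking rate $\tau\in[0,1/2]$ and a cap $N$. Put
$$r=\frac1{32p},\qquad \alpha=\frac1{\sqrt{32p}},\qquad |x|_S=|S^{-1/2}x|.$$
Let $\gamma$ denote the standard Gaussian density, and let $\operatorname{clip}$ truncate to $[-1,1]$.

For centered laws $\mu_1,\mu_2,\dots$ on $\mathbb R^d$ with moment generating functions $M_1,M_2,\dots$, define
$$Q_i=\frac1{M_1\cdots M_i},\qquad \nu_i=[Q_i]_{\le p}(-\nabla)\,\gamma,\qquad \nu_0=\gamma. \tag{1}$$
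Here $[\cdot]_{\le p}$ is the Taylor polynomial of degree $p$ at zero. The signed density $\nu_i$ describes what is left of a Gaussian once independent samples of $\mu_1,\dots,\mu_i$ are taken out.

---

**Algorithm 1: CMAS**

Start with an empty *virtual history*, $S=\epsilon^2I$ and $w\sim\mathcal N(0,S)$. Repeat the following round until $H$ steps have been executed. If $N$ rounds do not suffice, finish with one arbitrary macro-action.

**Reference.** Let $\bar P$ be the law of the following simulated continuation of the virtual history, called a *plan*. For $i=1,2,\dots$:

1. Draw an action from $\pi$. Mark the step with probability $\tau$.
2. If it is marked, set $B_i=G$ and $X_i\equiv0$.
3. Otherwise draw a *decoy* $o_i'\sim P$ and set
$$B_i=\{o\in G:|g(o)-g(o_i')|_S\le r\},\qquad X_i(o)=S^{-1/2}\Big(g(o)-\int g\,dP(\cdot\mid B_i)\Big).$$
4. Draw $\tilde o_i\sim P(\cdot\mid B_i)$ and give it to $\pi$. Let $\mu_i$ be the law of $X_i$ under $P(\cdot\mid B_i)$, let $v_i=\int|x|^2d\mu_i$, and let $L_i=\sum_{l\le i}X_l(\tilde o_l)$.
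5. End the plan, with $n=i$, if $\sum_{l\le i}v_l\ge r^2$ or the horizon is reached.

**Sample.** Draw a plan with density proportional to $\nu_n^+(S^{-1/2}w-L_n)$ with respect to $\bar P$. If the normalizer vanishes, draw from $\bar P$.

**Execute.** For $i=1,\dots,n$, execute the planned action and receive $o_i$.

1. If $o_i\notin B_i$, append the action and $o_i$ to the virtual history, and stop executing.
2. Otherwise the step is *accepted*. Append the action and $\tilde o_i$.
3. If the step is accepted and marked, draw $o_i'\sim P$ and a fair sign $\sigma_i$, and set $u_i=\sigma_i(g(o_i)-g(o_i'))$. Stop executing if this round's sum of $|u_i|_S^2$ has reached $r^2$.

**Restore.**

1. For each accepted unmarked step, add $g(o_i)-g(\tilde o_i)$ to $w$.
2. For each accepted marked step, draw $\zeta_i\in\mathbb R$ with density $\gamma(\zeta)(1+\sigma_i\operatorname{clip}(2\alpha\zeta))$. Add $\alpha\zeta_iu_i$ to $w$ and $\alpha^2u_iu_i^\top$ to $S$.

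---

Almost surely $P(B_i)>0$, because $g(o_i')$ lies in the support of its own law. By construction, $|X_i|\le2r$ on $B_i$, $v_i\le r^2$ and $\sum_{i\le n}v_i\le2r^2$. Each round is one guarded macro-action.

### 4.4 Accuracy Analysis

**Theorem 5** [Accuracy of CMAS]. *Let $F\ge0$, $J\in[1,\infty]$, $E\ge1$, and*
$$K=\min\Big\{\frac{dJ}{\epsilon}\log\frac{2E}{\epsilon},\ \frac{E}{\epsilon^2}\Big\}.$$
*For suitable parameters, CMAS has depth at most $F+CK\log^3(F+K)$, and it $C\epsilon$-imitates $\pi$ in every scenario $\theta$ such that:*

1. *$|\phi_\theta|\le1$;*
2. *with probability at least $1-2\epsilon$, a run of $\pi$ in $\theta$ visits only regular histories, receives at most $F$ loud observations, and has $\sum j_h\le J$ and $\sum e_h\le E$.*

The proof is in Appendix A.2. Its main step shows that a round preserves the law $w\sim\mathcal N(S\phi_\theta,S)$, even when the round is interrupted. The error of extracting one observation is proportional to its variance. The error of a round therefore does not depend on its number of steps, and this removes the horizon. Appendix A.3 derives the upper bounds of Section 3.

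## 5 Example Scenarios

**Light-Dark.** This benchmark of Liang et al. (2026) has deterministic motion and Gaussian position readings inside a lit region. For an initial belief with $k$ atoms, Theorem 3(a) applies with $d=2$, the label recording whether the robot is in the light. The depth is $\epsilon^{-1}$ times logarithmic factors, whatever the shape of the lit region. Their Multi-Drone benchmark also has deterministic transitions, so Theorem 1 applies to finitely supported initial beliefs. Their benchmarks with actuation noise fall outside Theorem 1.

**Patrol.** The scenario is uniform on $\{1,\dots,k\}$. The robot passes $k$ sites in order and takes $n$ readings in $\{\pm1\}$ at each. Readings at site $i$ have mean $\delta\,\mathbf 1[\theta=i]$, where $\delta=1/(8\sqrt n)$. After each reading, the robot's next action is an effort $x\in[0,1]$. It pays $(1-x)^2/(2n)$ if $\theta=i$, and $x^2/(2n(k-1))$ otherwise. The return is one minus the total payment. This problem proves Theorem 1(b).

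Patrol can also be read as a POMDP with one transient event at a random time. Its hidden state is "before", "during" or "after", and its transitions depend on time. At small fixed accuracy it needs depth $\Omega(H)$. With random transitions, therefore, a bound on the number of hidden states does not remove the horizon. Patrol has $U=2$ and $V=O(k)$, so the factor $UV$ in Theorem 4 is also needed.

**Flash.** The scenario is uniform on $\{1,\dots,k\}$, with $k$ even. Fix sets $A_1,\dots,A_n$ of size $k/2$ whose pairwise intersections have size at most $k/3$. At step $t\le n$ the robot sees a flash with probability $\mathbf 1[\theta\in A_t]/(10n)$. It may grasp once. A grasp immediately after observation $t$ earns $1$ if $\theta\in A_t$ and $-3$ otherwise. Never grasping earns $0$. This problem proves Theorem 2(b).

## 6 Summary

Under sensing uncertainty, the number of decisions that a robot needs is governed by what it does not know and by the required accuracy. For $k$ scenarios, $\tilde\Theta(k/\epsilon)$ guarded macro-actions are sufficient for every horizon and necessary in the worst case. Without guards, the worst case is exponentially larger, which gives a reason to add stopping conditions to macro-actions generated by motion planners. Two questions remain open: how to treat general action-dependent motion noise, and when a motion planner proposes the required macro-actions with useful probability.

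## A Appendix

We use two elementary facts. First, for all $\rho>0$,
$$\min\{(\rho-1)^2,|\rho-1|\}+(1+\rho)\min\{1,\log^2\rho\}\le C(\sqrt\rho-1)^2. \tag{2}$$
Second, if $Y_t\in[0,1]$ is adapted with conditional means $\bar Y_t$, then each of
$$\sum Y_t\le2\sum\bar Y_t+\log\tfrac1\epsilon,\qquad \sum\bar Y_t\le2\sum Y_t+2\log\tfrac1\epsilon \tag{3}$$
holds with probability at least $1-\epsilon$. Indeed, $\exp\sum(Y_t-2\bar Y_t)$ and $\exp\sum(\bar Y_t/2-Y_t)$ are supermartingales.

### A.1 Deconvolution

**Notation.** Let $|\lambda|\le1$. A signed measure on $\mathbb R^d$ has *$\lambda$-density* $f$ if its Lebesgue density is $f(x)e^{\langle\lambda,x\rangle-|\lambda|^2/2}$. Write $\|f\|_\lambda$ for the $L^1$ norm of that Lebesgue density. Then:

- $\mathcal N(\lambda,I)$ has $\lambda$-density $\gamma$.
- $\|f(\cdot-y)\|_\lambda=e^{\langle\lambda,y\rangle}\|f\|_\lambda$.
- Translating the measure by $y$ turns $f$ into $e^{-\langle\lambda,y\rangle}f(\cdot-y)$.
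- Adding an independent vector with law $e^{\langle\lambda,y\rangle}\mu_i(dy)/M_i(\lambda)$ turns $f$ into $f*\mu_i/M_i(\lambda)$.

**Lemma 1** [Approximate Deconvolution]. *Let $\mu_1,\dots,\mu_n$ be centered laws on $\{|x|\le2r\}$ with second moments $v_i$, where $\sum v_i\le2r^2$. For all $|\lambda|\le1$, the functions in (1) satisfy*
$$\|\nu_i*\mu_i-\nu_{i-1}\|_\lambda\le2^{-p}v_i/r^2,\qquad \|\nu_i^-\|_\lambda\le2^{-p}.$$

*Proof.* For a homogeneous polynomial $A$ of degree $j$, let $\|A\|$ be the infimum of $\sum_b\prod_{l\le j}|y_{bl}|$ over all representations $A(z)=\sum_b\prod_{l\le j}\langle y_{bl},z\rangle$. For constants use the absolute value. This norm is submultiplicative.

For $\xi\sim\mathcal N(0,I)$ we have $\gamma(x-y)=\gamma(x)\,\mathbb Ee^{\langle y,x+\mathrm i\xi\rangle}$. Differentiating in $y$ gives
$$A(-\nabla)\gamma(x)=\gamma(x)\,\mathbb EA(x+\mathrm i\xi).$$
If $x\sim\mathcal N(\lambda,I)$, the $L^s$ norm of $\langle y,x+\mathrm i\xi\rangle$ is at most $(1+2\sqrt s)|y|$. Hölder's inequality with $s=jp$ then gives, for $j\le2p$,
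$$\|A(-\nabla)\gamma\|_\lambda\le\big\|A(-\nabla)\gamma/\gamma\big\|_{L^p(\mathcal N(\lambda,I))}\le(4p)^j\|A\|. \tag{4}$$

Put $\kappa=8p=1/(4r)$. Power series with homogeneous parts $A_j$ form a Banach algebra under $\|A\|_*=\sum_j\kappa^j\|A_j\|$. Let $X\sim\mu_i$. Since $X$ is centered and $\kappa|X|\le1/2$,
$$\|M_i-1\|_*\le\mathbb E\big(e^{\kappa|X|}-1-\kappa|X|\big)\le\kappa^2v_i.$$
Hence $\|M_1\cdots M_i-1\|_*\le e^{1/8}-1<1/7$, and so $\|Q_i-1\|_*\le1/6$.

By (4), $Y=\nu_i/\gamma-1$ has $L^p(\mathcal N(\lambda,I))$ norm at most $1/6$. Since $(1+Y)^-\le|Y|^p$, the second claim follows.

For the first claim, let $Q_{i,j}$ be the degree-$j$ part of $Q_i$, and let $f_j=Q_{i,j}(-\nabla)\gamma$. From $Q_{i-1}=Q_iM_i$ we get
$$\nu_i*\mu_i-\nu_{i-1}=\sum_{j\le p}\mathbb E\Big[f_j(\cdot-X)-\sum_{l<l_j}\frac{\langle X,-\nabla\rangle^l}{l!}f_j\Big],\qquad l_j=\max\{2,p-j+1\}.$$
For $j=p$ we have inserted the linear term, whose mean is zero. Note that $p<j+l_j\le p+2\le2p$. By Taylor's integral remainder and (4), the $j$th summand has norm at most
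$$\mathbb E\Big[\frac{e^{|X|}|X|^{l_j}}{l_j!}\Big](4p)^{j+l_j}\|Q_{i,j}\|\le2^{-p}\kappa^j\|Q_{i,j}\|\,\kappa^2v_i .$$
The sum is at most $2^{-p}\|Q_i\|_*\kappa^2v_i\le2^{-p}v_i/r^2$. ∎

### A.2 Accuracy Analysis

**Notation.** Fix a scenario as in Theorem 5, and write $\phi=\phi_\theta$. Take $\tau=\epsilon/J$ if the first term attains the minimum defining $K$, and $\tau=0$ otherwise.

The *record* consists of the virtual history, the marks, the decoys of unmarked steps and the vectors $u_i$. It determines $S$ and the ends of the rounds. It omits $w$, the signs and the real observations at accepted steps. Put
$$x_i=\langle u_i,\phi\rangle,\qquad \Xi=\sum_i\min\{1,x_i^2\}.$$

The *ideal process* generates a record one step at a time.

- It draws the action, the mark and any decoy as under $\bar P$, and then draws $o\sim Z_\theta$.
- If the step is marked and $o\in G$, it draws the virtual observation from $P$ and forms $u$ from $o$ as CMAS does. Otherwise the virtual observation is $o$ itself.
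- Rounds end, and $S$ changes, by the rules of CMAS.
- Initially and after each round, $w$ is drawn afresh from $\mathcal N(S\phi,S)$.

For the analysis, every process is *cut off* just before an observation whose history is irregular, or would take $\sum j_h$ above $J$ or $\sum e_h$ above $E$. A cut-off ends the current round and then the process.

**Lemma 2** [One Round]. *Start a round from a given record, with $w\sim\mathcal N(S\phi,S)$ and $|S^{1/2}\phi|\le1$. Under CMAS, the joint law of the new record and the new $w$ is within $C2^{-p}+C\,\mathbb E\,\Xi'$ of the ideal law in total variation. Here $\Xi'$ is the increase of $\Xi$ in the ideal round.*

*Proof.* Put $\lambda=S^{1/2}\phi$ and $W=S^{-1/2}w\sim\mathcal N(\lambda,I)$.

*Step 1: sampling.* Pad the plan beyond step $n$ with $X_i\equiv0$. Let $\mathcal F_i$ be generated by its first $i$ steps, together with the action, mark and decoy of step $i+1$. Thus $\mu_i$ and $\nu_i$ are $\mathcal F_{i-1}$-measurable. Write $\bar{\mathbb E}$ for expectation under $\bar P$, and define
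$$m_i=\prod_{l\le i}M_l(\lambda),\qquad \Lambda_i=e^{\langle\lambda,L_i\rangle}/m_i,\qquad \Phi_i=\nu_i(\cdot-L_i).$$
Since $1\le M_l(\lambda)\le e^{v_l}$, we have $m_i\in[1,2]$. The process $\Lambda_i$ is a $\bar P$-martingale with mean one. Moreover,
$$\bar{\mathbb E}[\Phi_l\mid\mathcal F_{l-1}]-\Phi_{l-1}=(\nu_l*\mu_l-\nu_{l-1})(\cdot-L_{l-1}).$$
By Lemma 1, this has norm at most $2^{1-p}\Lambda_{l-1}v_l/r^2$. Summing over $l>i$ gives
$$\big\|\bar{\mathbb E}[\Phi_n\mid\mathcal F_i]-\Phi_i\big\|_\lambda\le2^{1-p}\,\bar{\mathbb E}\Big[\Lambda_n\sum_{l>i}\frac{v_l}{r^2}\,\Big|\,\mathcal F_i\Big]\le4\cdot2^{-p}\Lambda_i. \tag{5}$$
Lemma 1 also gives $\bar{\mathbb E}\|\Phi_n^-\|_\lambda\le2\cdot2^{-p}$.

We describe joint laws of the plan and $W$ by their density with respect to $\bar P$ in the plan and their $\lambda$-density in $W$. The true joint density is $\gamma\,\Phi_n^+/\bar{\mathbb E}\Phi_n^+$. Its $L^1$ distance from $\Phi_n^+$ is $\|\gamma-\bar{\mathbb E}\Phi_n^+\|_\lambda$. Its distance from $\Phi_n$ is therefore at most
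$$\|\gamma-\bar{\mathbb E}\Phi_n\|_\lambda+2\,\bar{\mathbb E}\|\Phi_n^-\|_\lambda\le8\cdot2^{-p}.$$
We replace it by the signed density $\Phi_n$. The remaining operations are Markov kernels, which do not increase $L^1$ distances.

*Step 2: execution.* Let $T$ be the number of accepted steps. Let $Y$ list the vectors $u_i$ and the rejected observation, if there is one. Given the plan, the real observations are independent of each other and of $W$. For each $i$, the conditional law of $Y$ on the event $\{T=i\}$ is an $\mathcal F_i$-measurable subprobability.

Let $\mathbb P$ be the law of $(T,Y)$ and the $\mathcal F_T$-part of the plan when the plan is drawn from $\bar P$. Weighting $\mathbb P$ by $\Lambda_T$ changes the law of each accepted unmarked virtual observation from $P(\cdot\mid B_i)$ to $Z_\theta(\cdot\mid B_i)$, by regularity. All other conditional laws are unchanged. In particular, step $i$ is accepted with probability $Z_\theta(B_i)$, and a rejected observation has law $Z_\theta(\cdot\mid B_i^c)$. Hence $\Lambda_T\mathbb P$ is the ideal law of the record, after discarding any unused draws for step $T+1$.

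Now integrate out the unexecuted part of the plan. On $\{T=i\}$, this replaces $\Phi_n$ by $\bar{\mathbb E}[\Phi_n\mid\mathcal F_i]$. By (5), we may replace it further by $\Phi_T$, at a cost of at most $4\cdot2^{-p}\int\Lambda_T\,d\mathbb P=4\cdot2^{-p}$.

*Step 3: unmarked steps.* Given the plan and $(T,Y)$, the real vectors $X_l(o_l)$, $l\le T$, are independent with laws $e^{\langle\lambda,y\rangle}\mu_l(dy)/M_l(\lambda)$. These laws depend only on the record. CMAS subtracts $L_T$ from $W$ and adds these vectors. This turns $\Phi_T$ into
$$\Lambda_T\;\nu_T*\mu_T*\cdots*\mu_1 .$$
By Lemma 1 and telescoping,
$$\|\nu_T*\mu_T*\cdots*\mu_1-\gamma\|_\lambda\le\sum_{l\le T}m_{l-1}2^{-p}v_l/r^2\le4\cdot2^{-p}.$$
Up to a total $L^1$ error of $16\cdot2^{-p}$, the record is therefore ideal and $w\sim\mathcal N(S\phi,S)$ independently of it.

*Step 4: marked steps.* Given the record, the signs are independent of each other and of $w$. At an accepted marked step, the pair $(o_i,o_i')$ has density proportional to $e^{\langle g(o_i),\phi\rangle}$ with respect to $P\otimes P$. Swapping the pair shows that, given $u_i$, the odds of $\sigma_i=1$ are $e^{x_i}$. Writing $x=x_i$, the density of $\zeta_i$ relative to $\gamma$ is thus
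$$a(\zeta)=1+\tanh(x/2)\operatorname{clip}(2\alpha\zeta).$$
The corresponding density of $\mathcal N(\alpha x,1)$ is $b(\zeta)=e^{\alpha x\zeta-\alpha^2x^2/2}$, and
$$b-a=[b-1-\alpha x\zeta]+\tfrac x2\big[2\alpha\zeta-\operatorname{clip}(2\alpha\zeta)\big]+\big[\tfrac x2-\tanh\tfrac x2\big]\operatorname{clip}(2\alpha\zeta).$$
For $|x|\le1$, the three terms have $L^2(\gamma)$ norms at most $x^2$, $C|x|e^{-1/(32\alpha^2)}=C|x|e^{-p}$ and $|x|^3$. Also $a\ge1/2$. The squared Hellinger distance is therefore at most $C(x^4+x^2e^{-2p})$.

Squared Hellinger distance is subadditive over products, and its square root bounds total variation. So the $\zeta_i$ are jointly within $C(\Xi'+2^{-p})$ of independent $\mathcal N(\alpha x_i,1)$ variables when $\Xi'<1$. The same bound is trivial when $\Xi'\ge1$.

After this replacement, $\alpha\zeta_iu_i\sim\mathcal N(\alpha^2u_iu_i^\top\phi,\alpha^2u_iu_i^\top)$. Hence $w$ has the ideal law for the updated $S$. ∎

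**Lemma 3** [Cost of Marking]. *In the ideal process, $\mathbb E\,\Xi\le C\epsilon$, and the virtual history is within $C\epsilon$ in total variation of a run of $\pi$ with the same cut-off.*

*Proof.* Both claims are immediate if $\tau=0$. Otherwise $\tau J=\epsilon$. Let $\rho=dP/dP^\theta$.

At an accepted marked step, $|x|=|\log\rho(o)-\log\rho(o')|$. By (2), a step increases $\Xi$ in conditional expectation by at most
$$2\tau q\,\mathbb E_{P^\theta}\big[(1+\rho)\min\{1,\log^2\rho\}\big]\le C\tau j_h .$$
The cut-off ensures $\sum j_h\le J$, which proves the first claim.

Given the past and the action, the virtual observation has density $1+\tau f$ with respect to $Z_\theta$, where $f=(\rho-1)\mathbf 1_G$. Write $f=f_1+f_2$, where $f_1$ is $f\mathbf 1[|f|\le1]$ minus its mean. Then $|f_1|\le2$, and (2) gives $\mathbb Ef_1^2+\mathbb E|f_2|\le Cj_h$.

Consider the intermediate sensor $(1+\tau f_1)Z_\theta$. By the chain rule for relative entropy and Pinsker's inequality, its run is within $C\tau\sqrt J$ of the true run. By step-by-step coupling, it is within $C\tau J$ of the ideal virtual history. Both bounds are at most $C\epsilon$. ∎

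**Lemma 4** [Number of Rounds]. *With probability at least $1-C\epsilon$, the ideal process has at most $F+C_0p^3K$ rounds, for an absolute constant $C_0$.*

*Proof.* For each step, using the current $S$ and independent $o\sim P^\theta$, $o'\sim P$, put
$$\Delta_t=q\,\mathbb E\min\{1,|g(o)-g(o')|_S^2/r^2\}.$$
Define two variables in $[0,1]$, equal to zero except as follows.

- At an unmarked step, $\chi_t=1$ if $o\in G\setminus B$, and $\chi_t=v/r^2$ if $o\in B$.
- At an accepted marked step, $y_t=\min\{1,|u|_S^2/r^2\}$.

Every round but the last contains a loud observation, or has $\sum\chi_t\ge1$, or has $\sum y_t\ge1$. By Lemma 3, there are at most $F$ loud observations with probability $1-C\epsilon$. It remains to bound the totals of $\chi_t$ and $y_t$.

Given the past and the action, $y_t$ has mean $\tau\Delta_t$. The density of $P(\cdot\mid B)$ with respect to $P^\theta(\cdot\mid B)$ is at most $e^{4r|S^{1/2}\phi|}$. As long as $\Xi<1$,
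$$|S^{1/2}\phi|^2\le\epsilon^2+\alpha^2\sum x_i^2\le1, \tag{6}$$
so this density is at most $2$. Consequently $v\le2\,\mathbb E_{P^\theta(\cdot\mid B)}|g(o)-g(o')|_S^2$ for the given decoy, and $\chi_t$ has conditional mean at most $2\Delta_t$. By Lemma 3, $\Xi<1$ throughout with probability $1-C\epsilon$. Thus (3) gives, with probability $1-C\epsilon$,
$$\sum\chi_t\le4\sum\Delta_t+\log\tfrac1\epsilon,\qquad \tau\sum\Delta_t\le2\sum y_t+2\log\tfrac1\epsilon. \tag{7}$$

If $\tau=0$, then $y_t=0$ and $S=\epsilon^2I$. Hence $\sum\Delta_t\le E/(\epsilon r)^2\le Cp^2K$, which suffices.

Suppose $\tau>0$. Within a round $\sum y_t\le2$, and $\log\det S$ increases by at least
$$\log\Big(1+\alpha^2\sum|u_i|_S^2\Big)\ge\tfrac12\alpha^2r^2\sum y_t .$$
Over the whole process, $\mathbb E\sum|u_i|^2\le\tau E$. With probability $1-\epsilon$, the final matrix therefore satisfies $\log\det(S/\epsilon^2)\le d\log(1+E/\epsilon^3)$. In that case the total of $y_t$ is at most $Cp^3d\log(2E/\epsilon)$. Substituting into (7), with $\tau=\epsilon/J$, completes the proof. ∎

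*Proof (Theorem 5).* Take $p=\lceil C_1\log(F+K)\rceil$ and $N=\lceil F+C_0p^3K\rceil$. Since $K\ge1/\epsilon$, a large absolute $C_1$ gives $N2^{-p}\le\epsilon$. The depth is at most $N+1$.

In addition to the cut-off, stop both CMAS and the ideal process after $N$ rounds, or after a round that brings $\Xi$ to $1$. By (6), every round that starts has $|S^{1/2}\phi|\le1$.

Replacing the initial $w$ by a sample of $\mathcal N(\epsilon^2\phi,\epsilon^2I)$ costs at most $\epsilon$. Next replace the rounds of CMAS by ideal rounds, one at a time from the first. Each round being replaced starts from an ideal record and an ideal $w$, so Lemma 2 applies. The stopped processes therefore differ by at most
$$\epsilon+CN2^{-p}+C\,\mathbb E\,\Xi\le C\epsilon .$$

By the hypothesis and Lemmas 3 and 4, the ideal process is stopped early with probability at most $C\epsilon$. Its virtual history is thus within $C\epsilon$ of a full run of $\pi$. The actions in the virtual history of CMAS are exactly those it executes. ∎

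### A.3 Upper Bounds

In each proof below, we finish by rescaling $\epsilon$ by a constant.

With $k$ scenarios, let $\bar Z_t$ be the predictive law of $o_t$ under the uniform prior. Put $\eta_t(\theta)=\operatorname{Hel}^2(Z_\theta,\bar Z_t)$ and $\beta=\log(k/\epsilon^2)$. The following bound is standard (see Hutter and Muchnik, 2007).

**Lemma 5** [Prediction Error]. *In scenario $\theta$, under any policy, $\sum_t\eta_t(\theta)\le\beta$ with probability at least $1-\epsilon$.*

*Proof.* Let $\rho_t$ be the likelihood ratio of $\bar Z_t$ to $Z_\theta$ at $o_t$. The conditional mean of $\sqrt{\rho_t}$ is $1-\eta_t/2$, so $\mathbb E\prod_t\sqrt{\rho_t}\,e^{\eta_t/2}\le1$. Bayes' rule gives $\prod_t\rho_t\ge1/k$. Apply Markov's inequality. ∎

*Proof (Theorem 1(a)).* Call $\vartheta$ *live* at step $t$ if it has positive posterior probability and $\sum_{s\le t}\eta_s(\vartheta)\le\beta$. This is known before $o_t$ arrives. Let $s_t$ be the sum of $\eta_t(\vartheta)$ over live scenarios. On every run, $\sum_ts_t\le k\beta$.

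For live $\vartheta$, let $l_\vartheta=dZ_\vartheta/d\bar Z_t$. Take
$$G=\{o:\ \tfrac12\le l_\vartheta(o)\le2\text{ for all live }\vartheta\},\qquad P=\bar Z_t(\cdot\mid G).$$
Let $g(o)\in\mathbb R^k$ have entry $\log l_\vartheta(o)$ for live $\vartheta$ and $0$ otherwise. Let $\phi_\theta$ be the $\theta$th unit vector. If $\bar Z_t(G)=0$, let $G$ consist instead of a dummy observation that never occurs.

By Lemma 5, the true scenario $\theta$ stays live with probability $1-\epsilon$. While it is live, the history is regular. With $\bar q=\bar Z_t(G)$, we also have the following bounds.

- A union bound gives $\bar Z_t(G^c)\le Cs_t$. Hence $Z_\theta(G^c)\le2\bar Z_t(G^c)+2\eta_t(\theta)\le Cs_t$.
- The triangle inequality gives $\sqrt{j_h}\le\sqrt{\eta_t(\theta)}+|\sqrt q-\sqrt{\bar q}|\le2\sqrt{\eta_t(\theta)}$.
- Since $l_\theta\le2$ on $G$ and $q\le2\bar q$, we have $e_h\le8\int_G|g|^2d\bar Z_t\le Cs_t$.

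By (3), Theorem 5 applies with $d=k$, $J=4\beta$ and $F=E=Ck\beta$. Then $K\le C(k/\epsilon)\log^2(k/\epsilon)$, which gives the stated depth. ∎

*Proof (Theorem 2(a)).* Start from the guarded policy of Theorem 1(a), of depth $D$, and fix its random seed. Put $m=\lceil2kD/\epsilon\rceil$.

Consider one of its macro-actions. Its outcome $\omega$ consists of the stopping step $T$, the observations up to $T$, and an added independent uniform variable $\xi\in(0,1)$. Let $\Sigma$ be the sum of the laws of $\omega$ over the $k$ scenarios. Let $l_\theta\le1$ be the density of the law in scenario $\theta$ with respect to $\Sigma$.

Classify outcomes by their *type* $(\lfloor ml_\theta(\omega)\rfloor)_\theta$. Order each type by $T+\xi$, and split it into $m$ consecutive bins of equal $\Sigma$-mass. For each bin, place a checkpoint at the largest value of $T$ that has positive mass in it.

The unguarded policy executes the same action sequence from checkpoint to checkpoint, until it finds that the guard would have fired. Suppose the outcome lies in bin $i<m$ of its type. The policy draws $\omega'$ from $\Sigma$ conditioned on bin $i+1$. By the ordering, step $T(\omega')$ is not in the past. The policy continues to that step and reports $\omega'$ to the guarded policy. If $i=m$, it fails and finishes arbitrarily.

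In scenario $\theta$, the density of $\omega'$ on bin $i+1$ is the average of $l_\theta$ over bin $i$. This is within $1/m$ of $l_\theta$. The first bins have total $\Sigma$-mass $k/m$. The error per macro-action is therefore at most $2k/m$, and the total error is at most $\epsilon$. The depth is at most $D(m(m+1)^k+1)+1\le(k/\epsilon)^{Ck}$. ∎

*Proof (Theorem 3).* (a) Among the scenarios consistent with all past labels, take the most common next label. Let $G$ be the set of observations carrying it. Each loud observation at least halves the consistent set, so we may take $F=\log_2k$.

Among the scenarios giving this label, let $\hat\theta$ minimize $\eta_t$. Set
$$P=Z_{\hat\theta},\qquad \phi_\theta=(\psi_\theta,1)/\sqrt2,\qquad g=\sqrt2\,\big(f,-\langle f,\psi_{\hat\theta}\rangle\big).$$
Every history of a run is regular, with $q\in\{0,1\}$. The triangle inequality gives $j_h\le4\eta_t(\theta)$. Since $|g|^2\le4|f|^2$, we have $e_h\le16\Gamma$. Apply Lemma 5, and Theorem 5 in dimension $d+1$ with $J=4\beta$ and $E=16H\Gamma$.

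(b) Constants here may depend on $n$ and the neighborhood. The tensor Chebyshev coefficients of each mean are $O(\Gamma)$ and decay geometrically. The means are also $O(\Gamma)$-Lipschitz. Truncate at degree $O(\log(H\Gamma/\epsilon))$ in each variable, and round $\theta$ to a grid of $k=(H\Gamma/\epsilon)^{O(1)}$ points. Each sensor law then changes by at most $\epsilon/H$ in total variation. The run of any policy therefore changes by at most $\epsilon$.

The resulting problem satisfies (a) with $d=O(\log^n(H\Gamma/\epsilon))$. Here $\psi_\theta$ is the vector of Chebyshev products divided by $\sqrt d$, the map $f$ is linear, and $\mathbb E|f|^2=O(d\,\Gamma^4)$. Run its imitating policy in the original problem. ∎

*Proof (Theorem 4).* Let $\ell=1+\lfloor\log_2H\rfloor$. Let $\phi_\theta$ list the increments of $\psi_t(\theta)$ over all dyadic intervals in $(0,H]$, divided by $\sqrt{U\ell}$. For typical $\theta$, $|\phi_\theta|\le1$.

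The interval $(0,t]$ is a disjoint union of at most $\ell$ dyadic intervals. At step $t$, let $g$ equal $\sqrt{U\ell}\,f$ in those blocks and zero elsewhere. Then $\langle g,\phi_\theta\rangle=\langle f,\psi_t(\theta)\rangle$. Declare every observation quiet, and use $P$ as the forecast. Apply Theorem 5 with $F=0$, $J=\infty$ and $E=1+UV\ell^2$. ∎

### A.4 Lower Bounds

*Proof (Theorem 1(b)).* Take Patrol with $n=\lfloor10^{-5}/\epsilon\rfloor$. Let $\mathbb E_0$ refer to fair readings. At reading $t$, taken at site $i$, let $\Lambda_t$ be the likelihood ratio of scenario $i$ to fair readings. Let $\bar\Lambda_t$ be the average of the other $k-1$ ratios. The expected payment is
$$\frac1{2nk}\sum_t\mathbb E_0\big[\Lambda_t(1-x_t)^2+\bar\Lambda_tx_t^2\big].$$
Actions do not affect readings. The optimal effort is therefore $x_t^*=\Lambda_t/(\Lambda_t+\bar\Lambda_t)$, and the regret is
$$\frac1{2nk}\sum_t\mathbb E_0\big[(\Lambda_t+\bar\Lambda_t)(x_t-x_t^*)^2\big]. \tag{8}$$

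Let $\Lambda,\bar\Lambda$ be the two ratios just before reading $t$. Each has mean one and variance at most $e^{1/64}-1$. By Chebyshev's inequality, both lie in $[1/2,3/2]$ with probability at least $1/2$. On that event, the two equally likely values of $x_t^*$ differ by at least
$$\frac{2\delta\Lambda\bar\Lambda}{(\Lambda+\bar\Lambda)^2}\ge\frac{3\delta}8 .$$

The next action of the current macro-action, if there is one, was fixed before the reading. So with probability at least $1/4$, either a new macro-action starts after reading $t$, or the bracket in (8) is at least $\frac12(\delta/6)^2$.

If the depth is at most $kn/8$, the second alternative occurs at least $kn/8$ times in expectation. The regret is then at least $\delta^2/1152>10^{-5}/n\ge\epsilon$. ∎

*Proof (Theorem 2(b)).* We may assume that $k$ is even, by giving one scenario zero probability otherwise. By Hoeffding's inequality, two random sets of size $k/2$ share more than $k/3$ elements with probability at most $e^{-k/36}$. Hence Flash exists with $n=\lfloor e^{k/72}\rfloor$.

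The expected number of flashes is $1/20$, and the expected number of pairs of flashes is at most $1/200$. Grasping after the first flash therefore earns at least $0.045$.

An unguarded policy commits to a grasp after observation $t$ when it selects the macro-action containing that grasp. Suppose it has then seen no flash, or one flash at a step $s\ne t$. Its posterior is supported on $\{1,\dots,k\}$ or on $A_s$, with weights proportional to numbers in $[0.9,1]$. The probability of $\theta\in A_t$ is at most $(2/3)/0.9<3/4$, so the grasp has no positive expected payoff.

In every other case, either two flashes occurred, or a flash occurred at the last step of a macro-action. That step is fixed in advance. A policy of depth $D\le n/10$ therefore earns at most
$$\frac1{200}+\frac D{10n}\le0.015 .$$
After rescaling payoffs from $[-3,1]$ to $[0,1]$, its regret is at least $0.03/4>1/200$. ∎
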